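# Limits of Exact Transformation Learning via Convex Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto, Duchi and Liang learn $K$ linear transformations of $\mathbb R^d$ with a trace norm relaxation, and with a sampled objective meant to approximate it. We ask how many transformations these programs can recover exactly from noiseless linearized pairs, when the points are standard Gaussian and independent of the strengths. For the general linear group acting on $m$ landmarks in $\mathbb R^p$, with $m>p\ge2$, isotropic strengths and unlimited data, we find both thresholds. The full relaxation is exact if and only if $m\ge 2p+1$, and the sampled objective if and only if $m(m+1)\ge2(p+1)^2$. Thus they stop at $K/d\approx1/2$ and $K/d\approx1/\sqrt2$, and the approximation outperforms the program it approximates. We then show that, for any family and any sample size, the full relaxation is unlikely to be exact beyond $d-\Theta(d/\log d)$ transformations. A construction attains this order with unlimited data.

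## 1 Introduction

A few linear transformations (e.g., rotations or shears) can explain much of the variation between nearby data points. Hashimoto, Duchi and Liang [3] proposed to learn them by convex optimization: give each pair of neighbors its own matrix, and penalize the trace norm of the stacked matrices. They also introduced a sampled objective, in which each matrix is a weighted sum of observed pairs. Their analysis leaves two questions. First, it shows that the sampled pairs can approximately represent the true transformations, but not that either program selects them. Second, it does not say what changes in passing from one program to the other.

We study both questions in a favorable model, with no noise or linearization error and with Gaussian points independent of the strengths. Our starting point is that the sampled objective does not converge to the full relaxation. It converges to a *weighted* trace norm program, and the weight changes which transformations can be recovered.

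Our first contribution is an exact threshold for each program on a natural Lie group, the linear maps of a configuration of landmarks. With unlimited data and isotropic strengths, the full relaxation needs about twice as many landmarks as dimensions, and the sampled objective about $\sqrt2$ times as many. A higher power of the same weight needs only two more landmarks than dimensions.

Our second contribution is the capacity of the full relaxation over all families. For large $d$, no family of at least $d-d/(5\log_2d)$ transformations is recovered with more than vanishing probability, at any sample size. Conversely, we construct families of $d-(1+o(1))d/\log_2d$ transformations that are recovered from sufficiently many pairs.

## 2 Problem statement

Let $A_1,\dots,A_K\in\mathbb R^{d\times d}$ be orthonormal in the Frobenius inner product, with span $\mathcal S$. As in [3, Theorem 1], we observe points $x_i$ and displacements
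$$y_i=\bar x_i-x_i=\sum_{k=1}^K t_{ik}A_kx_i,\qquad i=1,\dots,n .$$
The points are i.i.d. $N(0,I_d)$ and independent of the strengths. Unless we say otherwise, the strength vectors $t_i\in\mathbb R^K$ are i.i.d. with $\mathbb E\,t_it_i^\top=I$.

We identify $d\times d$ matrices with vectors in $\mathbb R^{d^2}$. Let $V\in\mathbb R^{d^2\times K}$ have columns $A_k$, and let $\Theta\in\mathbb R^{n\times K}$ have rows $t_i$. The true solution is $Z^*=\Theta V^\top$, whose $i$-th row is the matrix applied to $x_i$.

### 2.1 Two relaxations as weighted trace norms

Let $\Phi\in\mathbb R^{r\times d^2}$ have rows $y_jx_j^\top$ for $j\le r$, and put $\hat{\mathcal C}=\Phi^\top\Phi/r$. For $\gamma\ge0$ consider
$$\min_{Z\in\mathbb R^{n\times d^2}}\ \sum_{i=1}^n\|Z_ix_i-y_i\|_2+\lambda\,\|Z\hat{\mathcal C}^{-\gamma/2}\|_* . \tag{1}$$
The **full relaxation** [3, Eq. (5)] is the case $\gamma=0$.

The **sampled objective** [3, Eq. (6)] writes $Z=\alpha\Phi$ and penalizes $\|\alpha\|_*$. If $\hat{\mathcal C}$ is invertible, every such $\alpha$ satisfies $\alpha\Phi\Phi^+=Z\Phi^+$. Since $\Phi\Phi^+$ is an orthogonal projection, the least penalty is $\|Z\Phi^+\|_*=r^{-1/2}\|Z\hat{\mathcal C}^{-1/2}\|_*$. The sampled objective is therefore the case $\gamma=1$, with $\lambda$ rescaled.

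**Definition 1.** Let $r=r_n\le n$ tend to infinity. A program *recovers* $\mathcal S$ if almost surely, for all large $n$, $Z^*$ is its unique minimizer for every sufficiently small $\lambda>0$. It *fails* if almost surely, for all large $n$, no $\lambda>0$ makes $Z^*$ a minimizer.

**Removing the penalty parameter.** For $\Lambda$ proportional to $\hat{\mathcal C}^{\gamma/2}$, it suffices to study
$$\min_Z\ \|Z\Lambda^{-1}\|_*\quad\text{subject to}\quad Z_ix_i=y_i\ \text{ for all } i. \tag{2}$$
If $Z^*$ minimizes (1), it solves (2). Conversely, subtracting $(Z_ix_i-y_i)x_i^\top/\|x_i\|^2$ from each row makes any $Z$ feasible. This changes the objective of (2) by at most $\|\Lambda^{-1}\|\sum_i\|Z_ix_i-y_i\|/\|x_i\|$. So (1) and (2) have the same minimizers for small $\lambda$.

**Bounded points.** Rescaling a pair does not change its constraint. Moving the points to the sphere of radius $\sqrt d$ only multiplies the limit of $\hat{\mathcal C}$ by a constant. Our theorems therefore also hold for uniform points on that sphere, which are bounded as assumed in [3].

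## 3 Exact convex learning of transformations

We first reduce recovery to a comparison of three operators. We then compute them for one group, and finally turn to arbitrary families.

### 3.1 Problem setup

Let $M(x)=[A_1x,\dots,A_Kx]$, and let $P(x)$ be the orthogonal projection onto its range. When $M$ has rank $K$, put $N=M(M^\top M)^{-1}$. A subscript $i$ on these matrices denotes evaluation at $x_i$.

**Lemma 1.** *Let $\Lambda\succ0$ and let $\Theta$ have rank $K$. Define*
$$Q=(V^\top\Lambda^{-2}V)^{1/2},\qquad \tilde V=\Lambda^{-1}VQ^{-1},\qquad U=\Theta Q(Q\Theta^\top\Theta Q)^{-1/2},$$
*and let $u_i$ be the rows of $U$. Then $Z^*$ solves (2) if and only if some matrix $W$ with rows of the form $w_ix_i^\top$ satisfies*
$$\text{(a) } M_i^\top w_i=Qu_i\ \text{ for all }i,\qquad\text{(b) } W^\top U=\Lambda^{-1}\tilde V,\qquad\text{(c) } W^\top W\preceq\Lambda^{-2}.$$
*The solution is unique if, in addition, $W\Lambda$ has only $K$ singular values equal to one and every $M_i$ has rank $K$.*

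*Proof.* Both $U$ and $\tilde V$ have orthonormal columns, and $Z^*\Lambda^{-1}=\Theta Q\tilde V^\top$ has polar factor $U\tilde V^\top$. The subgradients of the trace norm at this matrix are the $Y$ with $Y\tilde V=U$, $Y^\top U=\tilde V$ and $\|Y\|\le1$ [17]. The normal space of the constraints consists of the matrices with rows $w_ix_i^\top$. So optimality means that some $W\Lambda$ is a subgradient, which is (a)–(c).

Any other solution $Z$ has $\langle W\Lambda,Z\Lambda^{-1}\rangle=\|Z\Lambda^{-1}\|_*$. Under the extra hypothesis, this puts the rows of $Z\Lambda^{-1}$ in the range of $\tilde V$, and hence the rows of $Z$ in $\mathcal S$. Injectivity of the $M_i$ gives $Z=Z^*$. ∎

Define symmetric operators on $\mathbb R^{d\times d}$ by
$$\langle B,\mathcal CB\rangle=\mathbb E\|M^\top Bx\|^2,\quad \langle B,\mathcal DB\rangle=\mathbb E\|N^\top Bx\|^2,\quad \langle B,\mathcal GB\rangle=\mathbb E\|(I-P)Bx\|^2 .$$
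By the law of large numbers, $\hat{\mathcal C}\to\mathcal C$. The operator $\mathcal D$ measures the cost of the shortest solution of (a), and $\mathcal G$ measures how well the pairs distinguish $B$ from $\mathcal S$.

**Lemma 2.** *Suppose that $M(x)$ has rank $K$ almost surely, that $\mathcal D$ is finite, and that $\Lambda_n\to\Lambda\succ0$ almost surely. Suppose that $\mathcal D$ and $\Lambda$ fix every element of $\mathcal S$, and that $\mathcal G\succ0$ and $\Lambda\mathcal D\Lambda\prec I$ on $\mathcal S^\perp$. Then almost surely, for all large $n$, $Z^*$ is the unique solution of (2) with weight $\Lambda_n$.*

*Proof.* Apply Lemma 1 with $\Lambda_n$. We have $Q\to I$ and $\tilde V\to V$. Also $u_i=(I+o(1))t_i/\sqrt n$, where the $o(1)$ matrix does not depend on $i$. Take
$$w_i=N_iQu_i+(I-P_i)\sum_ku_{ik}B_kx_i,\qquad B_1,\dots,B_K\in\mathcal S^\perp,$$
and write $W=W^0+W^1$ accordingly. Condition (a) holds for every choice of the $B_k$.

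Since $N^\top A_kx=e_k$, the law of large numbers gives $W^{0\top}U\to\mathcal DV=V$ and $W^{0\top}W^0\to\mathcal D$. Thus $\Delta=\Lambda_n^{-1}\tilde V-W^{0\top}U$ tends to zero. Its columns lie in $\mathcal S^\perp$, because $V^\top\Delta=Q-Q=0$.

The linear map $(B_k)_k\mapsto W^{1\top}U$ sends $(\mathcal S^\perp)^K$ to itself and converges to the invertible map $(B_k)_k\mapsto(\mathcal GB_k)_k$. So for large $n$ we can solve $W^{1\top}U=\Delta$ with $B_k\to0$. This gives (b), and
$$\|W^1\|_F^2\le\Big(\sum_i\|x_i\|^4\|u_i\|^2\Big)\sum_k\|B_k\|_F^2\to0 .$$
Hence $\Lambda_nW^\top W\Lambda_n\to\Lambda\mathcal D\Lambda$, whose $(K+1)$-st largest eigenvalue is below one. By (a) and (b), $W\Lambda_n$ has $K$ singular values exactly equal to one. The others are eventually smaller, which gives (c) and uniqueness. ∎

### 3.2 Learning one group: linear maps of landmarks

Let a data point be a matrix $X\in\mathbb R^{m\times p}$ whose rows are $m$ landmarks in $\mathbb R^p$. The general linear group moves all landmarks at once, and its generators form the space
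$$\mathcal S=\{X\mapsto Xa:\ a\in\mathbb R^{p\times p}\}.$$
Here $d=mp$ and $K=p^2$, so $K/d=p/m$. We use the orthonormal basis $X\mapsto Xe_ke_l^\top/\sqrt m$.

**Theorem 1.** *Let $m>p\ge2$, in the model of Section 2. The distribution of a pair determines $\mathcal S$, and:*

1. *The full relaxation recovers $\mathcal S$ if $m\ge2p+1$, and fails otherwise.*
2. *The sampled objective recovers $\mathcal S$ if $m(m+1)\ge2(p+1)^2$, and fails otherwise.*
3. *If $m\ge p+2$, program (1) recovers $\mathcal S$ for every $\gamma\ge\log_2(p+1)$. If $m=p+1$, it fails for every $\gamma\ge0$.*

For example, with four landmarks in the plane ($d=8$, $K=4$), the full relaxation fails and the sampled objective succeeds.

*Proof.* **The three operators.** Write $X_k$ for the columns of $X$. An arbitrary linear map $B$ has the form $(BX)_l=\sum_k\beta_{kl}X_k$, with blocks $\beta_{kl}\in\mathbb R^{m\times m}$. The space of all $B$ is the orthogonal sum of $\mathcal S$ (scalar blocks), $\mathcal S_+$ (symmetric traceless blocks) and $\mathcal S_-$ (antisymmetric blocks).

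On $Y\in\mathbb R^{m\times p}$ we have $M^\top Y=X^\top Y/\sqrt m$, $N^\top Y=\sqrt m\,X^+Y$ and $PY=XX^+Y$. The law of $X$ is invariant under sign changes and permutations of its columns. Each of the three quadratic forms is therefore a sum over blocks, and a block $\beta$ contributes, respectively,
$$\tfrac1m\mathbb E\|X^\top\beta X_1\|^2,\qquad m\,\mathbb E\|X^+\beta X_1\|^2,\qquad\mathbb E\|(I-XX^+)\beta X_1\|^2 .$$

Let $\theta=X_1/\|X_1\|$, and put
$$\sigma(\beta)=m\,\mathbb E(\theta^\top\beta\theta)^2=\frac{(\operatorname{tr}\beta)^2+\|\beta\|_F^2+\operatorname{tr}\beta^2}{m+2}.$$
This form has eigenvalues $1$, $2/(m+2)$ and $0$ on the three kinds of block. The contribution to $\mathcal C$ is $\big((p-1)\|\beta\|_F^2+(m+2)\sigma(\beta)\big)/m$.

For the other two, write $\beta X_1=(\theta^\top\beta\theta)X_1+v$ with $v\perp\theta$. In an orthonormal basis starting with $\theta$,
$$X=\begin{pmatrix}\|X_1\|&g^\top\\0&X'\end{pmatrix},\qquad X^+\beta X_1=\begin{pmatrix}\theta^\top\beta\theta-g^\top X'^+v/\|X_1\|\\ X'^+v\end{pmatrix}.$$
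Given $X_1$, the vector $g$ and the $(m-1)\times(p-1)$ matrix $X'$ are independent and standard Gaussian. The inverse Wishart mean is $\mathbb E\operatorname{tr}(X'^\top X')^{-1}=(p-1)/(m-p-1)$, which is infinite for $m=p+1$. Moreover,
$$\mathbb E\|v\|^2=\|\beta\|_F^2-\sigma(\beta),\qquad \mathbb E\,\frac{\|v\|^2}{\|X_1\|^2}=\frac{\|\beta\|_F^2-\sigma(\beta)}m .$$
Thus the contribution to $\mathcal D$ is $\sigma(\beta)+\nu\,(\|\beta\|_F^2-\sigma(\beta))$, where
$$\nu=\frac{(m+1)(p-1)}{(m-1)(m-p-1)} .$$
The contribution to $\mathcal G$ is $\frac{m-p}{m-1}(\|\beta\|_F^2-\sigma(\beta))$. The eigenvalues are as follows.

| | $\mathcal S$ | $\mathcal S_+$ | $\mathcal S_-$ |
|---|---|---|---|
| $\mathcal C$ | $(m+p+1)/m$ | $(p+1)/m$ | $(p-1)/m$ |
| $\mathcal D$ | $1$ | $(m\nu+2)/(m+2)$ | $\nu$ |
| $\mathcal G$ | $0$ | positive | positive |

The distribution of a pair determines $\mathbb E[yy^\top\mid x]=MM^\top$, hence $P$, hence $\ker\mathcal G=\mathcal S$.

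**The criterion.** Normalize $\Lambda_n=(m\hat{\mathcal C}/(m+p+1))^{\gamma/2}$. Its limit $\Lambda$ is positive definite and fixes $\mathcal S$. The eigenvalues of $\Lambda\mathcal D\Lambda$ on $\mathcal S_\pm$ are
$$\kappa_+=\frac{m\nu+2}{m+2}\Big(\frac{p+1}{m+p+1}\Big)^\gamma,\qquad\kappa_-=\nu\Big(\frac{p-1}{m+p+1}\Big)^\gamma .$$
If both are below one, Lemma 2 gives recovery.

Suppose instead that one exceeds one, and let $\Pi$ be the projection onto the corresponding space. The reflection $2XX^+-I$ fixes $X$. Conjugating all blocks by it is an isometry that commutes with $\Pi$ and sends $wx^\top$ to $(2Pw-w)x^\top$. By the triangle inequality,
$$\|\Pi(wx^\top)\|\ge\|\Pi((Pw)x^\top)\|.$$
If $Z^*$ is optimal, then (a) gives $P_iw_i=N_iQu_i$, and (c) gives
$$\operatorname{tr}(\Pi\Lambda_n^{-2})\ \ge\ \sum_i\|\Pi(N_iQu_ix_i^\top)\|^2 .$$
The left side tends to $\operatorname{tr}(\Pi\Lambda^{-2})$. The right side has lower limit at least $\operatorname{tr}(\Pi\mathcal D)$, which is strictly larger. To obtain this lower limit, keep the terms with $\|N_i\|\|x_i\|\le L$, apply the law of large numbers, and let $L\to\infty$. So the program fails. This includes the case $m=p+1$, where $\nu=\infty$.

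**The thresholds.** Now let $m\ge p+2$. For $\gamma=0$, both $\kappa_\pm-1$ have the sign of $\nu-1$, which is the sign of $2p-(m-1)-2/m$. Since $0<2/m<1$, part 1 follows.

For $\gamma=1$ we have $\kappa_+\ge\kappa_-$, because $m(p+1)\ge(m+2)(p-1)$. The inequality $\kappa_+<1$ is equivalent to $\nu(p+1)<m+p+3$, and so to
$$m(m+1)-2(p+1)^2>2-\frac{4(p+1)}m .$$
The same equivalence holds with the inequalities reversed. The left side is an even integer, and the right side lies in $(-2,2)$. If the left side is zero, then $m<2(p+1)$ and the right side is negative. Part 2 follows.

Finally, $\nu\le(p+3)(p-1)/(p+1)<p+1$ and $(p+1)/(m+p+1)<1/2$. Hence $\kappa_\pm<(p+1)2^{-\gamma}$, which proves part 3. ∎

### 3.3 Learning arbitrary transformations

Could a better family take the full relaxation all the way to $K=d$? As intuition, (a) says that the certificate inverts $M(x)$, while (b) says that its linear part is $M(x)$ itself. When $K$ is close to $d$, the norm bound (c) leaves little room for anything but the linear part. So $M(x)$ must be nearly an isometry for most $x$.

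The Hurwitz–Radon theorem says that a linear family of square matrices, all exact multiples of isometries, has only $O(\log d)$ parameters. We need a version that tolerates errors on average. Write $\overline{\operatorname{tr}}$ for the trace divided by the dimension.

**Lemma 3.** *If finitely many real symmetric $\ell\times\ell$ matrices $X_j$ satisfy $\sum_jX_j^2=I$, then*
$$\delta:=1+\sum_{i,j}\overline{\operatorname{tr}}(X_iX_jX_iX_j)\ \ge\ \frac2{1+2\log_2\ell}.$$

The proof is in Section 5. The resulting bound needs no assumption on the sample size, and none on the strengths beyond their independence of the points and their rank.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $d\ge2$, and let $\mathcal S$ be any space of $d\times d$ matrices of dimension*
$$K\ge d-\frac d{5\log_2d}.$$
*For every $n$, every fixed $\Theta\in\mathbb R^{n\times K}$ of rank $K$, and i.i.d. standard Gaussian points,*
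$$\mathbb P\big(Z^*\text{ minimizes the full relaxation for some }\lambda>0\big)\le c_0\,d^{-1/4}.$$

*Proof sketch.* Let $\varphi=\mathbb E\|M^\top M-I\|_F^2$. Testing the certificate against a cubic polynomial shows that optimality requires $\varphi\le3(d-K)$, up to fluctuations of order $\sqrt d$. Lemma 3 gives $2\varphi+3(d-K)\ge(2-o(1))d/\log_2d$. These are incompatible. Section 6 has the full proof. ∎

### 3.4 Attaining the bound

The order of the gap in Theorem 2 cannot be improved.

**Theorem 3.** *For every large $d$ there is a space $\mathcal S$ of $d\times d$ matrices, of dimension*
$$K\ge d-(1+o(1))\frac d{\log_2d},$$
*that the full relaxation recovers in the model of Section 2.*

*Proof sketch.* We take $M(x)$ to be an exact multiple of an isometry that depends on only $s\approx2\log_2d$ coordinates. Lemma 2 applies if $\mathbb EP\prec(1-2/s)I$ and $\ker\mathcal G=\mathcal S$. A Hadamard matrix gives the first property with codimension about $2d/s$. A packing of spanning trees gives the second at the same codimension. Section 7 has the full proof. ∎

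Together, Theorems 2 and 3 show that the largest family recovered by the full relaxation in this model has dimension $d-\Theta(d/\log d)$. The barrier belongs to the unweighted penalty: Theorem 1(3) with $m=p+2$ recovers a family with $d-K=2p<2\sqrt d$.

## 4 Related Work and Discussion

Learning Lie group generators from pairs goes back to Rao and Ruderman [11] and Miao and Rao [6], and Ick and Lostanlen [4] give a neural approach. The closest work is [3], which introduced both programs studied here and observed experimentally that the trace norm did not return the exact rank. Cahill, Mixon and Parshall [1] study sample complexity when whole tangent spaces are given. We know of no earlier recovery threshold or impossibility theorem for either program.

Our certificates follow the method of Candès and Recht [2]. Srinivasa et al. [15] study convex recovery of a low-rank matrix from separate sketches of its columns. There the question is how many measurements to take of each column, whereas here each row is measured by a single vector and the obstruction survives unlimited data. Weighted trace norms were proposed by Salakhutdinov and Srebro [12]. In the sampled objective, the weight arises implicitly from the observed displacements.

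Dimension bounds for almost anticommuting involutions appear in Ostrev and Vidick [8], Slofstra [14], and Pellegrino and Raposo [10]. We need arbitrary symmetric matrices and an average error of order $1/\log d$, so we prove Lemma 3 directly. Bounding dimension by entropy in this way is in the spirit of Nayak [7], and related crossing sums appear in Tropp [16]. The spanning tree argument in Section 7 comes from rigidity theory [18].

Our results have limits. They concern exact recovery, and do not rule out accurate estimates after rounding or after the gradient refinement used in [3]. The positive results give no sample size rate. Theorem 1 treats the sampled objective only as $r\to\infty$, where it no longer saves computation. The spaces in Theorem 3 need not be Lie algebras. We have not closed the gap between the constants $1/5$ and $1$, nor found the capacity of the sampled objective over all families.

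In summary, for Gaussian pairs the trace norm relaxation stops being exact before the transformations stop being identifiable. On landmarks, the weight hidden in the sampled objective removes part of this gap, and a higher power of it removes nearly all.

## 5 Proof of Lemma 3

We form products of the $X_j$ of random length, and show that small $\delta$ forces their entropy to grow for a long time.

**The walk.** Give $\mathbb R^{\ell\times\ell}$ the inner product $\overline{\operatorname{tr}}(Y^\top Y')$, and let $\mathcal H=\mathbb R^{\ell\times\ell}\otimes\mathbb R^2$. Label the basis of $\mathbb R^2$ by $e_0,e_1$. Define self-adjoint operators
$$L_j(Y\otimes e_b)=X_jY\otimes e_{1-b},\qquad L_j'(Y\otimes e_b)=YX_j\otimes e_{1-b},\qquad\Xi(Y\otimes e_b)=(-1)^b\,Y\otimes e_b .$$
Then $\sum_jL_j^2=\sum_jL_j'^2=I$ and $L_jL_j'=L_j'L_j$.

For a word $w=j_1\cdots j_k$, let $\psi_w=X_{j_1}\cdots X_{j_k}\otimes e_{k\bmod2}$. For $\tau>0$ put
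$$\rho_\tau=e^{-\tau}\sum_{k\ge0}\frac{\tau^k}{k!}\sum_{|w|=k}\psi_w\psi_w^\top .$$
This operator has trace one and commutes with $\Xi$. It is positive definite on the span of the $\psi_w$. That span is invariant under all our operators, and we restrict to it. Since a word can be extended at either end,
$$\dot\rho_\tau=\sum_jL_j\rho_\tau L_j-\rho_\tau=\sum_jL_j'\rho_\tau L_j'-\rho_\tau. \tag{3}$$

**A correlation that decays slowly.** Let $\Psi(Y)=\sum_iX_iYX_i$, which is self-adjoint. Summing over words gives
$$\chi(\tau):=\sum_j\operatorname{tr}(\rho_\tau\Xi L_jL_j')=\sum_j\langle X_j,e^{-\tau(I+\Psi)}X_j\rangle\ \ge\ e^{-\delta\tau}.$$
The inequality is Jensen's, applied to the spectral measure of $I+\Psi$ at the $X_j$. This measure has mass $\sum_j\langle X_j,X_j\rangle=1$ and mean $\delta$.

**Correlation forces entropy growth.** Fix $\tau$. Choose an orthonormal joint eigenbasis of $\rho_\tau$ and $\Xi$, with eigenvalues $\pi_a>0$ and $\epsilon_a=\pm1$. Put
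$$c_{ab}=\tfrac12\sum_j\big((L_j)_{ab}^2+(L_j')_{ab}^2\big),\qquad\mu_{ab}=c_{ab}\,\frac{\pi_a+\pi_b}2,\qquad\zeta_{ab}=\frac{|\pi_a-\pi_b|}{\pi_a+\pi_b}.$$
The matrix $c$ is symmetric with unit row sums, so $\mu$ is a probability distribution.

The entry $(L_j)_{ab}$ vanishes unless $\epsilon_b=-\epsilon_a$. Averaging the expansions of $\chi$ for the two orders $L_jL_j'$ and $L_j'L_j$ yields
$$\chi=\tfrac12\sum_{j,a,b}\epsilon_a(\pi_a-\pi_b)(L_j)_{ab}(L_j')_{ba}\ \le\ \mathbb E_\mu\zeta<1 .$$
In particular $\delta>0$.

Let $\mathrm{Ent}(\tau)=-\operatorname{tr}\rho_\tau\ln\rho_\tau$. Averaging the two forms of (3) gives
$$\mathrm{Ent}'(\tau)=\tfrac12\sum_{a,b}c_{ab}(\pi_a-\pi_b)\ln\frac{\pi_a}{\pi_b}=\mathbb E_\mu\phi(\zeta),\qquad\phi(\zeta)=\zeta\ln\frac{1+\zeta}{1-\zeta}.$$
The function $\phi$ is convex and increasing on $[0,1)$, so $\mathrm{Ent}'(\tau)\ge\phi(e^{-\delta\tau})$. The entropy lies between $0$ and $\ln(2\ell^2)$. Therefore
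$$\ln(2\ell^2)\ge\int_0^\infty\phi(e^{-\delta\tau})\,d\tau=\frac1\delta\int_0^1\ln\frac{1+\zeta}{1-\zeta}\,d\zeta=\frac{2\ln2}\delta .\qquad∎$$

## 6 Proof of Theorem 2

We may assume that $d$ is large. All implied constants are absolute. Write $M(x)=\sum_ax_aT_a$, and put
$$R=\sum_aT_aT_a^\top=\sum_kA_kA_k^\top,\qquad\omega_i=d/\|x_i\|^2,\qquad\varepsilon=d^{-1/8}.$$
Orthonormality gives $\sum_aT_a^\top T_a=I_K$ and $\operatorname{tr}R=K$.

Apply Lemma 1 with $\Lambda=I$. Then $Q=I$, and the $u_i$ are deterministic with $\sum_iu_iu_i^\top=I$. On the event that $Z^*$ is optimal, (a) gives $M_i^\top w_i=u_i$. Condition (b) gives
$$\sum_i\langle w_i,L(x_i)u_i\rangle=\mathbb E\langle M,L\rangle\quad\text{for every linear }L:\mathbb R^d\to\mathbb R^{d\times K}. \tag{4}$$
Testing (c) on the matrices $w_ix_i^\top$ and $ve_j^\top$ gives
$$\|w_i\|\|x_i\|\le1,\qquad\sum_i\omega_i^{-1}w_iw_i^\top\preceq I_d. \tag{5}$$

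**Step 1: we may assume that all $\|u_i\|^2\le d^{-1/2}$.** Suppose that some $i$ violates this. Optimality implies
$$\|u_i\|^2=\langle w_i,M_iu_i\rangle\le\|M_iu_i\|/\|x_i\|.$$
The square of the right side has mean $\|u_i\|^2/d$. By Markov's inequality, optimality has probability at most $d^{-1/2}$.

**Step 2: we may assume that $\|R\|\le1+\varepsilon$.** Let $v$ be a unit eigenvector of $R$ with eigenvalue $\eta>1+\varepsilon$. Take $L=vv^\top M$ in (4), and use Cauchy–Schwarz and (5). Optimality implies
$$\eta^2\le Y_1:=\sum_i\omega_i\langle x_i,b_i\rangle^2,\qquad b_i=\sum_ku_{ik}A_k^\top v .$$
Here $\sum_i\|b_i\|^2=\eta$ and $\|b_i\|\le\|u_i\|$. Thus $\mathbb EY_1=\eta$ and $\operatorname{Var}Y_1\le3\sum_i\|b_i\|^4\le3\eta d^{-1/2}$. By Chebyshev's inequality, optimality has probability at most $3d^{-1/2}\varepsilon^{-2}=3d^{-1/4}$.

From now on, $K=\operatorname{tr}R\le2d$.

**Step 3: a cubic test.** Let $f_{ab}=(T_a^\top T_b+T_b^\top T_a)/2$, so that
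$$F(x):=M^\top M-I=\sum_{a,b}(x_ax_b-\delta_{ab})f_{ab}.$$
Wick's formula gives
$$\varphi:=\mathbb E\|F\|_F^2=\operatorname{tr}R^2+\sum_{a,b}\operatorname{tr}(T_a^\top T_bT_a^\top T_b). \tag{6}$$

Split the odd cubic polynomial $MF$ as $L+H$, its Hermite components of degrees one and three. The coefficient tensor of $H$ is the symmetrization of $T_cf_{ab}$, and symmetrization does not increase the norm. So for every unit vector $v$,
$$\mathbb E\|Hv\|^2\le6\sum_{a,b,c}\|T_cf_{ab}v\|^2=6\sum_{a,b}\|f_{ab}v\|^2=3\,\mathbb E\|Fv\|^2, \tag{7}$$
$$\mathbb E\|Fv\|^2\le2\sum_{a,b}\|T_a^\top T_bv\|^2\le2\|R\|\le4. \tag{8}$$
Also $\mathbb E\langle M,L\rangle=\mathbb E\langle M,MF\rangle=\varphi$, because $\mathbb EF=0$.

Put $z_i=(M_i-H_i/3)u_i$. On the event of optimality, (a) and (4) give
$$\sum_i\langle w_i,z_i\rangle=K+\frac\varphi3-\frac13\sum_iu_i^\top F_iu_i .$$
We have $2\langle w_i,z_i\rangle\le\omega_i^{-1}\|w_i\|^2+\omega_i\|z_i\|^2$, and the first terms sum to at most $d$ by (5). Thus optimality implies
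$$Y_2:=\sum_i\Big(\omega_i\|z_i\|^2+\tfrac23u_i^\top F_iu_i\Big)\ \ge\ 2K-d+\tfrac23\varphi. \tag{9}$$

If every $\omega_i$ is replaced by one, the sum has mean
$$Y_0=K+\tfrac19\mathbb E\|H\|_F^2\le K+\varphi/3,$$
by (7) and the orthogonality of $M$ and $H$.

To bound the fluctuations, recall that the $L^4$ and $L^2$ norms of a vector-valued Gaussian polynomial of degree at most three agree up to an absolute factor [5]. By (7) and (8), both $\|z_i\|^2$ and $u_i^\top F_iu_i$ therefore have $L^2$ norm $O(\|u_i\|^2)$. Also $\omega_i-1$ has $L^2$ norm $O(d^{-1/2})$. Cauchy–Schwarz and independence give
$$\mathbb E|Y_2-Y_0|=O\Big(d^{-1/2}\sum_i\|u_i\|^2+\big(\textstyle\sum_i\|u_i\|^4\big)^{1/2}\Big)=O(\sqrt d). \tag{10}$$

**Step 4: $\varphi$ is large.** Let $\eta=1+\varepsilon$ and $\ell=d+K$. Apply Lemma 3 to the matrices
$$\eta^{-1/2}\begin{pmatrix}0&T_a\\T_a^\top&0\end{pmatrix}\ \ (a\le d),\qquad\begin{pmatrix}(I-R/\eta)^{1/2}&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&(1-1/\eta)^{1/2}I\end{pmatrix}.$$
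Their squares sum to $I$. A crossing term between one of the last two matrices and any other matrix vanishes. By (6),
$$\begin{aligned}\ell\delta&=d+K+2\eta^{-2}(\varphi-\operatorname{tr}R^2)+\operatorname{tr}(I-R/\eta)^2+K(1-1/\eta)^2\\&\le2\varphi+2d-K-\operatorname{tr}R^2+O(\varepsilon d)\\&\le2\varphi+3(d-K)+O(\varepsilon d).\end{aligned}$$
The last step uses $\operatorname{tr}(I-R)^2\ge0$.

Since $(2-o(1))d\le\ell\le3d$, Lemma 3 gives $\ell\delta\ge(2-o(1))d/\log_2d$. Combining this with (9) and the hypothesis on $K$, optimality implies
$$Y_2-Y_0\ \ge\ \frac\varphi3-(d-K)\ \ge\ \frac16\Big(\frac{(2-o(1))d}{\log_2d}-9(d-K)\Big)\ \ge\ \Big(\frac1{30}-o(1)\Big)\frac d{\log_2d}.$$
By (10) and Markov's inequality, this has probability $O(d^{-1/2}\log d)$. ∎

## 7 Proof of Theorem 3

We use three classical facts.

- If $s$ is even and $2^{s/2}$ divides $d_0$, there are real $d_0\times d_0$ matrices $\Gamma_1,\dots,\Gamma_s$ with $\Gamma_i^\top\Gamma_j+\Gamma_j^\top\Gamma_i=2\delta_{ij}I$ (Hurwitz–Radon; see [13]).
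- A Hadamard matrix of order $s$ exists whenever $s-1$ is a prime congruent to $3$ modulo $4$ [9]. By the prime number theorem for progressions, consecutive such orders have ratio tending to one.
- For even $s$, the complete graph on $s$ vertices splits into $s/2$ Hamiltonian paths (Walecki).

**Parameters.** Let $s$ be the largest such Hadamard order with $2^{s/2}s^6\le d$. Then $s=(2-o(1))\log_2d$. Put $q=s/2-1$, and let $h$ consist of $q$ columns of the Hadamard matrix. Let $\Sigma_j$ be the diagonal matrix formed from row $j$ of $h$.

Choose $b$ with $s^3\le2^b<2s^3$. Pick $g_1,\dots,g_s\in\mathbb F_2^b$ greedily, so that none is a sum of three earlier ones, repetitions allowed. The sums $g_i+g_j$ for $i<j$ are then distinct. Let $\Pi_j$ be the permutation matrix of translation by $g_j$ on $\mathbb F_2^b$.

Let $d_0$ be the largest multiple of $2^{s/2}$ with $d':=d_02^bq\le d$. Then $d-d'\le d/s^2$. The $d'\times d'$ matrices
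$$O_j=\Gamma_j\otimes\Pi_j\otimes\Sigma_j$$
again satisfy $O_i^\top O_j+O_j^\top O_i=2\delta_{ij}I$, because the last two factors are commuting symmetric involutions.

**Choosing a projection.** For unit vectors $f_z\in\mathbb R^q$, indexed by $z\in\mathbb F_2^b$, let
$$J=I_{d_0}\otimes\sum_ze_ze_z^\top\otimes f_zf_z^\top .$$
This is a projection of rank $d'/q$. We claim that the $f_z$ can be chosen so that:

(i) $\sum_jO_jJO_j^\top\succ2I$;

(ii) if $\beta_1,\dots,\beta_s\in\mathbb R^{d'}$ satisfy $JO_i^\top O_j(\beta_j-\beta_i)=0$ for all $i<j$, then they are all equal.

When every $f_z$ equals $\mathbf 1/\sqrt q$, the sum in (i) is $I\otimes I\otimes h^\top h/q=(s/q)I\succ2I$. So (i) holds on a nonempty open set.

In (ii), cancel the invertible factor $\Gamma_i^\top\Gamma_j$, which commutes with $J$. The system then splits over the coordinates of $\mathbb R^{d_0}$ and the elements $z\in\mathbb F_2^b$. The corresponding slices $v_j\in\mathbb R^q$ of the $\beta_j$ satisfy
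$$\langle\Sigma_i\Sigma_jf_{z+g_i+g_j},\,v_j-v_i\rangle=0\qquad(i<j).$$
For fixed $z$, different edges $ij$ involve different vectors $f$. Take $q$ edge-disjoint Hamiltonian paths, and assign $e_k$ to each edge of the $k$-th path. With this assignment, the $k$-th coordinates of all the $v_j$ agree for every $k$.

Thus a suitable minor of the system is a nonzero polynomial in the $f$'s. The system is unaffected by rescaling the $f$'s, so it forces equality for an open dense set of unit vectors. Intersecting over $z$ shows that (ii) holds on a dense set, which proves the claim.

**The family.** Write $x=(\xi,\xi')$ with $\xi\in\mathbb R^s$, and let $O(\xi)=\sum_j\xi_jO_j$. Then $O(\xi)^\top O(\xi)=\|\xi\|^2I$. Regard $\mathbb R^{d'}$ as a coordinate subspace of $\mathbb R^d$, and define
$$\mathcal S=\{x\mapsto O(\xi)\beta:\ \beta\in\ker J\}.$$
Its dimension is $K=d'(1-1/q)\ge d-(1+o(1))d/\log_2d$.

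An orthonormal basis $(\beta^{(k)})$ of $\ker J$ gives orthonormal generators $A_kx=s^{-1/2}O(\xi)\beta^{(k)}$. For these,
$$M^\top M=\frac{\|\xi\|^2}sI,\qquad P=\frac{O(\xi)(I-J)O(\xi)^\top}{\|\xi\|^2},\qquad NN^\top=\frac s{\|\xi\|^2}P .$$
By (i), $\mathbb EP\prec(1-2/s)I_d$.

**Checking Lemma 2.** Split $Bx=B_1\xi+B_2\xi'$. The projection $P$ depends only on the direction of $\xi$, which is independent of $\|\xi\|$. Since $\mathbb E\|\xi\|^{-2}=1/(s-2)$,
$$\begin{aligned}\langle B,\mathcal DB\rangle&=\mathbb E\|PB_1\xi\|^2+\tfrac s{s-2}\operatorname{tr}\big(B_2^\top(\mathbb EP)B_2\big),\\\langle B,\mathcal GB\rangle&=\mathbb E\|(I-P)B_1\xi\|^2+\operatorname{tr}\big(B_2^\top(I-\mathbb EP)B_2\big).\end{aligned}$$
Hence $\mathcal D\preceq I$. Each of the equations $\mathcal DB=B$ and $\mathcal GB=0$ holds exactly when $B_2=0$ and $B_1\xi$ lies in the range of $P$ almost surely.

Every element of $\mathcal S$ has these two properties. Conversely, suppose that $B$ has them. The columns of $B_1$ then lie in $\mathbb R^{d'}$, so we can write them as $O_j\beta_j$. The polynomial
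$$JO(\xi)^\top B_1\xi=\sum_j\xi_j^2J\beta_j+\sum_{i<j}\xi_i\xi_j\,JO_i^\top O_j(\beta_j-\beta_i)$$
vanishes identically. By (ii), all the $\beta_j$ equal a single vector in $\ker J$, so $B\in\mathcal S$.

Thus $\mathcal D$ fixes $\mathcal S$, while $\mathcal D\prec I$ and $\mathcal G\succ0$ on $\mathcal S^\perp$. Lemma 2 with $\Lambda_n=I$ completes the proof. ∎
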